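# A SHORT CONVERGENCE PROOF FOR NEWTON'S METHOD WITH BREGMAN FUNCTIONS IN CONVEX MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Ansary and Dutta for their Newton method with Bregman distances. For twice continuously differentiable, strongly convex objectives and a boundary coercive Bregman function, we show that the whole sequence of iterates converges to a Pareto minimizer. The proof uses no multipliers or subdifferentials, and it needs neither the Lipschitz assumption nor the normal cone assumption of the original theorem. For convex objectives, the same proof shows that every limit point is a weak Pareto minimizer, provided that the initial level set is bounded and the regularized Hessians are bounded and uniformly positive definite.

**Keywords.** Armijo rule; Bregman functions; Convex multiobjective optimization; Newton method; Pareto minimizer.

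## 1. INTRODUCTION

Newton's method was extended to multiobjective optimization by Fliege, Drummond and Svaiter [6], who obtained a common descent direction by minimizing the largest of the quadratic models of the objectives. Bregman distances, on the other hand, are a standard way of keeping iterates inside a convex set; see [2, 3] for scalar problems and variational inequalities, and [5, 7] for interior methods in vector optimization. Ansary and Dutta [1] combined the two ideas by adding a Bregman distance to the subproblem of [6]. Their main result [1, Theorem 3.5] states that, for strongly convex objectives and under three further assumptions, the limit points of the iterates are Pareto minimizers. Their proof is the only earlier one known to us. It uses a subdifferential argument for interiority, the KKT system of the subproblem for descent, Lipschitz constants to bound the step lengths from below, and a convergent subsequence of multipliers to pass to the limit. The delicate case is a limit point on the boundary, where the gradient of the Bregman function blows up. This case is handled in [1] by assuming that certain differences of these gradients converge to a normal vector.

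In this paper, we avoid that passage to the limit. The line search does not evaluate the Bregman function, and it accepts every sufficiently short step, however close the iterate is to the boundary. It follows that the full Newton step is eventually taken. From then on, a feasible point that strictly dominated a limit point would have its Bregman distance to the iterates reduced by a fixed amount at each step. This is impossible, since the distance is nonnegative. The complete proof consists of one inequality for the subproblem, one Taylor estimate, and this observation. It also removes the three assumptions in the strongly convex case.

The individual tools are known. The three-point identity and its use in telescoping arguments are due to Chen and Teboulle [3]. Chen, Tang and Yang [5] applied them, together with multipliers, to a first-order vector method without line search. Testing boundary coercivity along a segment is standard; see [2] and [1, Lemma 3.1]. The Taylor estimate for accepting unit steps is classical, and it appears for multiobjective problems in [6] and in Chen, Jiang, Tang and Yang [4, proof of Theorem 4.4]. The midpoint argument for uniqueness of the limit point is that of [4, Theorem 4.2]. Our contribution is the way these tools are combined. In [4], unit steps are deduced from convergence in order to obtain a local rate. Here they are obtained first, and they replace both the step length bound and the boundary assumption of [1].

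## 2. PRELIMINARIES AND BREGMAN FUNCTIONS

Let $S\subset\mathbb R^n$ be a nonempty open convex set and let $\Lambda_m=\{1,\dots,m\}$. We study the problem

$$\min_{x\in\bar S}F(x)=(f_1(x),\dots,f_m(x)),\tag{MOP}$$

where each $f_j:\mathbb R^n\to\mathbb R$ is convex and twice continuously differentiable. As in [1], the problem is called (S-MOP) when every $f_j$ is strongly convex. Inequalities between vectors are componentwise, and $A\succeq B$ means that $A-B$ is positive semidefinite. A point $x^*\in\bar S$ is a *weak Pareto minimizer* if no $y\in\bar S$ satisfies $F(y)<F(x^*)$. It is a *Pareto minimizer* if no $y\in\bar S$ satisfies both $F(y)\le F(x^*)$ and $F(y)\ne F(x^*)$.

Throughout, $h:\bar S\to\mathbb R$ is a boundary coercive Bregman function with zone $S$. The proofs use only the following of its properties:

- **i):** $h$ is convex and continuous on $\bar S$, and continuously differentiable on $S$;
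- **ii):** (boundary coercivity) if $z^i\in S$ converges to a boundary point of $S$, then $\langle\nabla h(z^i),y-z^i\rangle\to-\infty$ for every $y\in S$.

For $y\in\bar S$ and $x\in S$, the Bregman distance is

$$D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle\ge0.$$

Expanding this definition gives the three-point identity [3]: for $x,z\in S$ and $y\in\bar S$,

$$\langle\nabla h(z)-\nabla h(x),y-z\rangle=D_h(y,x)-D_h(y,z)-D_h(z,x).\tag{2.1}$$

## 3. THE NEWTON DIRECTION, UNIT STEPS, AND CONVERGENCE

Let $x\in S$ and $\rho>0$, and let $B_j\succeq\rho I$, $j\in\Lambda_m$, be symmetric matrices. For (S-MOP), these will be the Hessians at $x$. Put

$$q_j(d)=\langle\nabla f_j(x),d\rangle+\tfrac12\langle d,B_jd\rangle,$$

and consider the subproblem

$$\min_{d:\ x+d\in\bar S}\ \max_{j\in\Lambda_m}q_j(d)+\tfrac12D_h(x+d,x).\tag{P(x)}$$

Its objective is continuous and strongly convex on a nonempty closed convex set, so it has a unique solution $d$. We write $t=\max_jq_j(d)$. The pair $(t,d)$ is then the solution of the epigraph form of the subproblem used in [1]. The following lemma contains all that we need to know about it.

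**Lemma 3.1.** *We have $x+d\in S$ and, for every $y\in\bar S$,*

$$t+\tfrac\rho2\|d\|^2+\tfrac12\big(D_h(y,x+d)-D_h(y,x)\big)\le\max_{j\in\Lambda_m}\big\{f_j(y)-f_j(x)+\langle B_jd,y-x\rangle\big\}.\tag{3.1}$$

*In particular, taking $y=x$,*

$$\tfrac\rho2\|d\|^2\le-t.\tag{3.2}$$

*Proof.* Put $z=x+d$ and $g_j(u)=q_j(u-x)+\frac12D_h(u,x)$, so that $z$ minimizes $g=\max_jg_j$ over $\bar S$. Fix $y\in S$. The points $z^i=z+(y-z)/i$, $i\ge2$, lie in $S$ and tend to $z$. Some index $j$ satisfies $g_j(z^i)=g(z^i)$ for infinitely many $i$, and we keep only these $i$. By continuity, $g_j(z)=g(z)$, that is, $q_j(d)=t$.

Since $g_j$ is convex, $\langle\nabla g_j(z^i),z^i-z\rangle\ge g_j(z^i)-g_j(z)=g(z^i)-g(z)\ge0$. As $y-z^i$ is a positive multiple of $z^i-z$, this gives

$$0\le\langle\nabla f_j(x)+B_j(z^i-x),y-z^i\rangle+\tfrac12\langle\nabla h(z^i)-\nabla h(x),y-z^i\rangle.$$

If $z$ were a boundary point of $S$, the right-hand side would tend to $-\infty$ by ii). Hence $z\in S$. Letting $i\to\infty$ and writing $y-z=(y-x)-d$, we obtain

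$$\langle\nabla f_j(x)+B_jd,d\rangle\le\langle\nabla f_j(x)+B_jd,y-x\rangle+\tfrac12\langle\nabla h(z)-\nabla h(x),y-z\rangle.$$

The left-hand side equals $t+\frac12\langle d,B_jd\rangle$, which is at least $t+\frac\rho2\|d\|^2$. On the right-hand side, $\langle\nabla f_j(x),y-x\rangle\le f_j(y)-f_j(x)$ by convexity, and the last term is at most $\frac12(D_h(y,x)-D_h(y,z))$ by (2.1). This proves (3.1) for $y\in S$. It extends to $y\in\bar S$ by continuity. □

### 3.1. The algorithm and its convergence

We state the method of [1] in a form that covers both of its versions. For (S-MOP), all the shifts $\mu_j^k$ below are zero.

**Algorithm 1** (Ansary and Dutta [1]).

- **Step 1:** Take $x^0\in S$ and $r,\beta\in(0,1)$, and put $k=0$.
- **Step 2:** Compute the pair $(t^k,d^k)$ from $(P(x^k))$, using the matrices $B_j^k=\nabla^2f_j(x^k)+\mu_j^kI$.
- **Step 3:** Let $\alpha_k$ be the largest $\alpha\in\{1,r,r^2,\dots\}$ such that
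$$f_j(x^k+\alpha d^k)\le f_j(x^k)+\beta\alpha t^k\quad\text{for all }j\in\Lambda_m.\tag{3.3}$$
- **Step 4:** Put $x^{k+1}=x^k+\alpha_kd^k$, increase $k$ by one, and return to Step 2.

Since we study the infinite sequence, we have left out the stopping test $\|d^k\|<\varepsilon$. Lemma 3.2 shows that this test is met after finitely many steps for any $\varepsilon>0$. The case $d^k=0$ needs no separate treatment.

**Basic Assumptions:**

- **B1):** There are constants $\rho>0$ and $\bar\mu\ge0$ such that $0\le\mu_j^k\le\bar\mu$ and $B_j^k\succeq\rho I$ for all $j$ and $k$.
- **B2):** The level set $M=\{x\in\bar S:F(x)\le F(x^0)\}$ is bounded, and hence compact.

Both hold automatically for (S-MOP). Indeed, we can take $\bar\mu=0$ and let $\rho$ be the smallest modulus of strong convexity, and a strongly convex function has bounded level sets.

**Lemma 3.2.** *Assume B1 and B2. Then Algorithm 1 is well defined, $x^k\in S\cap M$, and $F(x^{k+1})\le F(x^k)$ for all $k$. Moreover, $\alpha_k=1$ for all large $k$, $t^k\to0$, and $d^k\to0$.*

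*Proof.* The Hessians are uniformly continuous on compact sets. By Taylor's theorem, there is therefore a $\delta>0$ such that, for all $x\in M$, $\|v\|\le\delta$ and $j\in\Lambda_m$,

$$f_j(x+v)-f_j(x)\le\langle\nabla f_j(x),v\rangle+\tfrac12\langle v,\nabla^2f_j(x)v\rangle+(1-\beta)\tfrac\rho2\|v\|^2.$$

Suppose that $x^k\in S\cap M$, and let $\alpha\in(0,1]$ satisfy $\alpha\|d^k\|\le\delta$. Take $v=\alpha d^k$. Using $\alpha^2\le\alpha$, $B_j^k\succeq\nabla^2f_j(x^k)\succeq0$ and (3.2), we get

$$f_j(x^k+\alpha d^k)-f_j(x^k)\le\alpha t^k-(1-\beta)\alpha t^k=\beta\alpha t^k.$$

Thus every trial step of length at most $\delta$ satisfies (3.3). Hence Step 3 terminates. If $\alpha_k<1$, then the trial value $\alpha_k/r$ was rejected, so

$$\alpha_k<1\quad\Longrightarrow\quad\|x^{k+1}-x^k\|>r\delta.\tag{3.4}$$

The point $x^{k+1}$ lies on the segment joining $x^k\in S$ to $x^k+d^k\in S$, and $F(x^{k+1})\le F(x^k)$ because $t^k\le0$. By induction, all the iterates exist and lie in $S\cap M$.

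The sequence $f_1(x^k)$ is nonincreasing and bounded below, so (3.2) and (3.3) give

$$\tfrac\rho2\|x^{k+1}-x^k\|^2\le-\alpha_kt^k\le\frac{f_1(x^k)-f_1(x^{k+1})}{\beta}\longrightarrow0.$$

By (3.4), $\alpha_k=1$ for all large $k$. The last display then shows that $d^k\to0$ and $t^k\to0$. □

**Theorem 3.1.** *Assume B1 and B2. Then the sequence $\{x^k\}$ generated by Algorithm 1 is bounded, and each of its limit points is a weak Pareto minimizer of (MOP).*

*Proof.* The sequence lies in the compact set $M$. Let $x^*$ be a limit point. Since $F(x^k)$ is nonincreasing, $F(x^k)\to F(x^*)$. Fix $y\in\bar S$. By Lemma 3.2, $x^{k+1}=x^k+d^k$ for all large $k$, and $t^k\to0$. Also $\langle B_j^kd^k,y-x^k\rangle\to0$, because $d^k\to0$ while $x^k$ and $B_j^k$ are bounded. Hence (3.1) yields

$$\limsup_{k\to\infty}\ \tfrac12\big(D_h(y,x^{k+1})-D_h(y,x^k)\big)\le\max_{j\in\Lambda_m}\big\{f_j(y)-f_j(x^*)\big\}.$$

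If $F(y)<F(x^*)$, the right-hand side is negative, and so $D_h(y,x^k)\to-\infty$. This contradicts $D_h\ge0$. □

We can now deduce the main theorem of [1] in a stronger form.

**Theorem 3.2.** *Let each $f_j$ be twice continuously differentiable and strongly convex, and let $h$ satisfy i) and ii). Then, for every $x^0\in S$, the sequence generated by Algorithm 1 with $\mu_j^k=0$ converges to a Pareto minimizer of (S-MOP).*

*Proof.* Assumptions B1 and B2 hold, so Theorem 3.1 gives a limit point $x^*$, which is a weak Pareto minimizer. Suppose that $y\in\bar S$ satisfies $F(y)\le F(x^*)$. If $y\ne x^*$, then strict convexity gives $F(\frac12(y+x^*))<F(x^*)$, which is impossible. Hence $y=x^*$, and so $x^*$ is a Pareto minimizer. Every limit point $y$ of the sequence has $F(y)=\lim_kF(x^k)=F(x^*)$ and therefore equals $x^*$. Since the sequence is bounded, it converges to $x^*$. □

Let us compare the hypotheses. Theorem 3.5 of [1] is stated for a convergent sequence of iterates. It assumes that the gradients $\nabla f_j$ are globally Lipschitz (A1), that the level sets are bounded (A2), and that $\nabla h(x^k+d^k)-\nabla h(x^k)$ converges to an element of the normal cone $N_{\bar S}(x^*)$ along every subsequence tending to a point $x^*$ (A3). Theorem 3.2 assumes none of these. It therefore contains that theorem, as well as [1, Corollary 3.1] on interior limit points. It also requires no second derivative of $h$.

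## 4. THE CONVEX CASE

For objectives that are only convex, the Hessians are shifted in [1, Section 4] so that their eigenvalues are at least a given $\sigma>0$. Theorem 3.1 already covers this situation.

**Corollary 4.1.** *Let each $f_j$ be twice continuously differentiable and convex, let $h$ satisfy i) and ii), and let $M$ be bounded. Choose the shifts by either of the following rules:*

1. *$\mu_j^k\in[\sigma,\bar\mu]$ for some fixed $\bar\mu$, for example constants $\mu_j\ge\sigma$;*
2. *$\mu_j^k=\max\{0,\sigma-\lambda_{\min}(\nabla^2f_j(x^k))\}$.*

*Then the sequence generated by Algorithm 1 is bounded, and each of its limit points is a weak Pareto minimizer of (MOP).*

*Proof.* Since $\nabla^2f_j(x^k)\succeq0$, both rules give $B_j^k\succeq\sigma I$, and the second gives $0\le\mu_j^k\le\sigma$. Thus B1 holds with $\rho=\sigma$, and Theorem 3.1 applies. □

We do not claim convergence of the whole sequence in this case. Moreover, the word "weak" cannot be dropped. Take $S=\mathbb R$, $h(x)=x^2/2$, $F(x)=(0,x^2)$, $\mu_j^k=1$ and $x^0=1$, so that $M=[-1,1]$. The objective of the subproblem is at least $q_1(d)=d^2/2$ and vanishes at $d=0$. Hence $x^k=1$ for all $k$. This point is a weak Pareto minimizer, but it is not a Pareto minimizer, since $F(0)=(0,0)$ and $F(1)=(0,1)$.
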